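\documentclass[paper=a4, fontsize=12pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathfrak X}
\newcommand{\Sing}{\mathfrak S}
\newcommand{\TT}{\mathrm T}
\newcommand{\ol}[1]{\overline{#1}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\spn}{Span}
\DeclareMathOperator{\im}{im}

\title{On an Exact Test for Flatness Singularities of Affine Systems With $n$ States and $n-1$ Controls Under Bracket Rank Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider smooth affine systems with $n\geq 3$ states and $n-1$ controls. Such a system is known to be flat wherever one of $n-1$ bracket determinants is nonzero, and Kaminski, L\'evine and Ollivier placed its intrinsic singularities between two explicit sets. We determine these singularities exactly above the states that we call tame, where the control vector fields are independent and explicit nondegeneracy conditions on the $2$-jet of the system hold. There, the system is flat at an input jet if, and only if, some time derivative, of any order $k\geq0$, of one of the determinants is nonzero. For a residual set of systems, all the states with independent control vector fields are tame if $n\geq 6$, and all but a discrete set are tame if $3\leq n\leq 5$. We also obtain a sufficient condition for flatness at some states where the control vector fields are dependent, under an involutivity assumption. Three examples are treated, among them the kinematic car, which is flat at every jet except those of rest.
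\end{abstract}

\section{Introduction}

A control system is differentially flat \cite{FLMR95,FLMR99} at a point $(x,u,\dot u,\ldots)$ of its infinite jet manifold if, near this point, its trajectories are in one-to-one correspondence with those of a free vector, the flat output, through formulas involving finitely many derivatives. A given flat output usually breaks down somewhere. Following \cite{KLO18}, such a singularity is called apparent if another flat output is regular there, and intrinsic otherwise. The intrinsic singularities are thus the points that no atlas of flat outputs can reach.

This paper deals with the systems
$$\dot x=f_0(x)+\sum_{i=1}^{n-1}u_if_i(x)\triangleq g(x,u)$$
with $n$ states. Their dynamic linearization goes back to Charlet, L\'evine and Marino \cite{CLM89} and to Martin \cite{Martin93}. The relevant functions are the determinants
$$b_i(x,u)\triangleq\det\left(f_1,\ldots,f_{n-1},[f_i,g]\right),\qquad i=1,\ldots,n-1 .$$
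Kaminski, L\'evine and Ollivier \cite[Theorems 3 and 4]{KLO19} built an atlas on the set $\{b\neq0\}$. They concluded that the set $\Sing$ of intrinsic singularities lies in $\{b=0\}$ and contains the points where the strong accessibility rank condition fails. These bounds can be far apart. If the control distribution is a contact distribution, for instance, the lower one is empty, while the upper one has finite codimension and has points above every state.

Our main result, theorem~\ref{main:thm}, closes this gap above the \emph{tame} states. Above them,
\begin{equation}\label{intro:eq}
\Sing=\{\,b=\dot b=\ddot b=\cdots=0\,\}.
\end{equation}
Tameness (definition~\ref{tame:def}) is a condition on the $2$-jet of the system. It holds, for example, if $n\geq6$, the fields $f_1,\ldots,f_{n-1}$ are independent, and the skew-symmetric matrix $\partial b/\partial u$ has rank at least $4$, whatever the drift. By theorem~\ref{residual:thm}, for a residual set of systems it holds at all the states with independent control vector fields if $n\geq 6$, and at all but a discrete set of them if $3\le n\le5$. The trajectory may have any finite order of contact with $\{b=0\}$, the fields need only be $C^\infty$, no input is added to the system, and the flat outputs do not depend explicitly on time. The same method gives a sufficient condition at some states where the control vector fields are dependent (theorem~\ref{drop:thm}).

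Let us compare \eqref{intro:eq} with earlier work. The fact that the right-hand side consists of intrinsic singularities is an instance of the necessary condition of Ollivier \cite[Theorem 3]{Oll22} on the system linearized along a formal trajectory (see also \cite{KLO18}). It is remarked in \cite[Section 1.2]{Oll22}, with a reference to \cite{KLO18,KLO19}, that this condition covers the case of independent control vector fields. In that case, however, these two papers construct flat outputs only where $b\neq0$. The construction at points where $b=0$ is our main contribution, and it shows that some points declared intrinsic in \cite{KLO18,KLO19} are apparent (section~\ref{car:ex}). The singularities of flat outputs depending on the state alone are described in \cite{LR12,LNR16} for two-input driftless systems and for certain triangular forms; our outputs are allowed to depend on derivatives of the input. Finally, for \emph{linear} time-varying systems with polynomial coefficients and at least two inputs, Quadrat and Robertz \cite{QR07} remove singularities of flat outputs by means of Stafford's theorem \cite{Stafford78}. That linear result suggested \eqref{intro:eq}, but it is not used in the proofs.

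Sections~\ref{model:sec} and~\ref{recalls:sec} introduce the systems and the jet formalism. The theorems are stated and proved in section~\ref{main:sec}. Section~\ref{ex:sec} contains three examples, and section~\ref{concl:sec} indicates what is left open.

\section{Affine Systems with $n-1$ Inputs and Their Tame States}\label{model:sec}

Let $X$ be a smooth manifold of dimension $n\geq3$, let $m\triangleq n-1$, and consider
\begin{equation}\label{sys:eq}
\dot x=g(x,u)=f_0(x)+\sum_{i=1}^{m}u_if_i(x)
\end{equation}
with $C^\infty$ vector fields $f_0,\ldots,f_m$. We set $\Gamma_0\triangleq\spn\{f_1,\ldots,f_m\}$ and denote by $X_0$ the open set where $\dim\Gamma_0=m$. Brackets with $g$ are computed at constant $u$.

Near a point of $X_0$, let $\omega$ be a nonvanishing $1$-form with kernel $\Gamma_0$, for instance $\det(f_1,\ldots,f_m,\cdot)$ in a chart, and let $h\triangleq\omega(f_0)$. There, $u$ is a smooth function of $(x,\dot x)$, so that \eqref{sys:eq} amounts to the single equation $\omega(\dot x)=h$. For $1\leq i,j\leq m$ we define
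\begin{equation}\label{bAB:eq}
b_i\triangleq\omega([f_i,g]),\qquad
B_{ij}\triangleq\frac{\partial b_i}{\partial u_j}=\omega([f_i,f_j])=-d\omega(f_i,f_j),\qquad
A_{ij}\triangleq L_{f_j}b_i ,
\end{equation}
and the $1$-form, with coefficients depending on $(x,u)$,
\begin{equation}\label{beta:eq}
\beta\triangleq d\omega(g,\cdot)+dh .
\end{equation}
Since $d\omega(g,f_i)=-L_{f_i}h-\omega([g,f_i])$, we have $\beta(f_i)=b_i$.

Multiplying $\omega$ by a nonvanishing function multiplies $b$ and $B$ by this function, and also $A$ at the zeros of $b$. The conditions below are therefore independent of the choice of $\omega$, which we rescale freely.

\begin{defn}\label{tame:def}
A state $x_0\in X_0$ is \emph{tame} if every solution $u_0\in\R^m$ of $b(x_0,u_0)=0$ satisfies:
\begin{itemize}
\item[(a)] $B(x_0)\neq0$;
\item[(b)] if $n\geq4$, the $m\times2m$ matrix $\left(B(x_0)\;\;A(x_0,u_0)\right)$ has rank at least $3$;
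\item[(c)] if $n\leq5$, $g(x_0,u_0)\neq0$.
\end{itemize}
\end{defn}

In particular, if $n\geq6$, every $x_0\in X_0$ with $\rk B(x_0)\geq4$ is tame.

\section{Recalls on Infinite Jets, Flatness and Singularities}\label{recalls:sec}

\subsection{Jets and Orders of Vanishing}

We use the setting of \cite{FLMR99,KLO19}. Write $\ol u\triangleq(u,\dot u,\ddot u,\ldots)\in\R^m_\infty$. The manifold $\X\triangleq X\times\R^m_\infty$ carries the product topology and the Cartan field
$$C_g\triangleq g\frac{\partial}{\partial x}+\sum_{j\geq0}u^{(j+1)}\frac{\partial}{\partial u^{(j)}} .$$
A smooth function $\varphi$ on $\X$ depends on finitely many coordinates, and we write $\dot\varphi=C_g\varphi$ and $\varphi^{(k)}=C_g^k\varphi$. Its \emph{order} at a point $P\in\X$ is
$$\ord\varphi\triangleq\inf\{k\geq0\mid\varphi^{(k)}(P)\neq0\}\in\{0,1,\ldots,\infty\}.$$
This is the valuation of the Taylor series $\sum_k\varphi^{(k)}(P)t^k/k!$. Taking Taylor series is a ring homomorphism into $\R[[t]]$, so orders add under multiplication.

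The same definitions apply to any system $\dot z=F(z,\ol v)$ whose right-hand side depends on finitely many derivatives of free unknowns $v$.

\subsection{Equivalence and Flatness}

A local Lie-B\"acklund isomorphism is a smooth map between open subsets of two such manifolds, with a smooth inverse, that relates their Cartan fields. All those used below come from changes of unknowns: the new unknowns are smooth functions of the old ones and of finitely many of their derivatives, and conversely, and the equations are transformed into each other. We then call the systems \emph{equivalent} at the corresponding points, and we keep the name $P$ for the image of $P$.

A system is \emph{flat} at $P$ if it is equivalent at $P$ to the system made of $m$ unknowns $y$ and no equation. Then $y$ is a \emph{flat output}, and $\ol y$ is a system of coordinates, or \emph{chart}, near $P$. Flatness at a point is preserved by equivalence.

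\subsection{Apparent and Intrinsic Singularities}

An \emph{atlas} is a family of charts. The set $\Sing\subset\X$ of \emph{intrinsic singularities} consists of the points that belong to no chart, that is, where the system is not flat. A point missed by one chart but contained in another is an \emph{apparent} singularity. For $P=(x_0,\ol u_0)$ with $x_0\in X_0$, we set
\begin{equation}\label{nu:eq}
\nu(P)\triangleq\min_{1\leq i\leq m}\ord b_i .
\end{equation}
The atlas of \cite[Theorem 4]{KLO19} covers the set $\{\nu=0\}$, denoted there by $\tilde\Omega_0$.

If $\nu=\nu(P)$ is finite, we define a nonzero linear form $\beta_\nu$ on $\Gamma_0(x_0)$ by $\beta_\nu(f_i(x_0))\triangleq b_i^{(\nu)}(P)$. Let $\zeta=\sum_ic_if_i$, where the $c_i$ are smooth functions near $P$. Leibniz's rule gives
\begin{equation}\label{leading:eq}
\ord\beta(\zeta)\geq\nu,\quad\text{with equality if, and only if, }\beta_\nu(\zeta(P))\neq0 .
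\end{equation}

\section{Determination of the Intrinsic Flatness Singularities}\label{main:sec}

\subsection{An Exact Test at Tame States}

\begin{thm}\label{main:thm}
Let $n\geq3$ and $x_0\in X_0$. Assume either that $x_0$ is tame, or that, near $x_0$, $f_0=0$ and $B$ has constant nonzero rank. Then system \eqref{sys:eq} is flat at $P=(x_0,\ol u_0)$ if, and only if, $\nu(P)<\infty$. Equivalently,
$$P\in\Sing\quad\Longleftrightarrow\quad C_g^k\,b_i(P)=0\ \text{ for all }k\geq0\text{ and }i=1,\ldots,m .$$
\end{thm}

We first explain the plan of the proof. Necessity comes from the linearized system. For sufficiency, the model is the equation $\dot z=a\sigma$, at a point where $a$ vanishes to finite order. It has symmetries, depending on derivatives of $a$, that change the value of $\sigma$. They carry the singular point to a point where $(z,\sigma)$ is a flat output. By the Morse lemma, we can reach this model as soon as two unknowns enter the equation without their derivatives and the right-hand side has a saddle point with respect to them. Pfaff's theorem provides two such unknowns. The saddle is then created by a contact transformation depending on a function that vanishes at $P$ to order one, and which serves as a clock.

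\subsection{Necessity and the Number of Derivatives in a Chart}

\begin{prop}\label{nec:prop}
Let $x_0\in X_0$. Assume that \eqref{sys:eq} has a flat output $y$ at $P=(x_0,\ol u_0)$, with $x=\varphi(y,\dot y,\ldots,y^{(r)})$. Then $\nu(P)\leq r-1$.
\end{prop}

\begin{proof}
Complete $\omega$ to a coframe $(\omega,\theta_1,\ldots,\theta_m)$ near $x_0$, with $\theta_i(f_j)=\delta_{ij}$, and pull these forms back to $\X$. By Cartan's formula, the Lie derivative of $\omega$ along $C_g$ is $\beta$. Hence, for some function $\lambda$,
\begin{equation}\label{lin:eq}
L_{C_g}\omega=\lambda\omega+\sum_{i=1}^mb_i\theta_i .
\end{equation}
In the chart $\ol y$ we have $\omega=\sum_{j=0}^rc_j\,dy^{(j)}$ and $\theta_i=\sum_{j=0}^re_{ij}\,dy^{(j)}$, where $c_j$ and $e_{ij}$ are row vectors of smooth functions. Comparing the coefficients of $dy^{(r+1)},\ldots,d\dot y$ in \eqref{lin:eq}, we get
$$c_r=0,\qquad c_{j-1}=\lambda c_j-\dot c_j+\sum_ib_ie_{ij}\quad(1\leq j\leq r).$$
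By induction on $k$, the entries of $c_{r-k}$ belong to the ideal generated by the $b_i^{(l)}$ with $l<k$. If $\nu(P)\geq r$, all the $c_j$ therefore vanish at $P$, which contradicts $\omega(x_0)\neq0$.
\end{proof}

\begin{rem}\label{nec:rem}
The proof also applies at $x_0\notin X_0$ if some smooth form $\omega$ with $\omega(x_0)\neq0$ annihilates $f_1,\ldots,f_m$ near $x_0$. The $b_i$ must then be replaced by the values of $\beta$ on a frame of $\ker\omega$.
\end{rem}

\subsection{Flat Outputs for Scalar Equations at Singular Points}

In this subsection, $z$ and $\sigma$ are scalar unknowns and $w$ is a vector of free unknowns. For a derivation $L$ and an integer $r\geq1$, we use Lagrange's identity
\begin{equation}\label{lagrange:eq}
L\,I_r(a,\mu)=(L^ra)\,\mu-(-1)^ra\,L^r\mu,\qquad
I_r(a,\mu)\triangleq\sum_{j=0}^{r-1}(-1)^j(L^{r-1-j}a)(L^j\mu),
\end{equation}
in which the sum telescopes when $L$ is applied.

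\begin{lem}\label{gauge:lem}
Let $a(\ol w)$ have order $k$ at $\ol w_0$, with $1\leq k<\infty$.
\begin{itemize}
\item[(i)] Let $c(z,\ol w)$ be smooth near $(z_0,\ol w_0)$. There is an equivalence, leaving $w$ unchanged, between
$$\dot z=a(\ol w)\,\sigma+c(z,\ol w)\qquad\text{and}\qquad\dot Z=a(\ol w)\,\Sigma .$$
It maps the points of the first equation above $(z_0,\ol w_0)$ bijectively onto those of the second equation above $(z_0,\ol w_0)$.
\item[(ii)] For each $l\geq0$, there are functions $\phi(\ol w)$ and $\chi(\ol w)$ with $\dot\phi=a\chi$ and $\ord\chi=l$.
\end{itemize}
Consequently, given $l\ge0$ and a point $P$ of the first equation above $(z_0,\ol w_0)$, this equation is equivalent at $P$ to $\dot Z=a\Sigma$ at a point where $\Sigma^{(l)}\neq0$.
\end{lem}

\begin{proof}
Set $\tau\triangleq a^{(k-1)}$, so that $\tau=0$ and $\dot\tau=a^{(k)}\neq0$ at $\ol w_0$.

(i) On the germs of functions of $(z,\ol w)$, consider the derivations
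$$L\triangleq c\,\frac{\partial}{\partial z}+\sum_{j\geq0}w^{(j+1)}\frac{\partial}{\partial w^{(j)}},\qquad T\triangleq\frac1{a^{(k)}}L .$$
Since $T\tau=1$, the function $\Theta\triangleq\sum_{j=0}^k\frac{(-\tau)^j}{j!}T^jz$ satisfies
$$L\Theta=a^{(k)}\mu,\qquad\text{where }\mu\triangleq\frac{(-\tau)^k}{k!}T^{k+1}z .$$
Let $\Phi\triangleq\Theta-I_k(a,\mu)$ and $\psi\triangleq(-1)^kL^k\mu$. By \eqref{lagrange:eq}, $L\Phi=a\psi$.

As $\mu$ is divisible by $\tau^k$, the functions $L^j\mu$ with $j\leq k-1$ are divisible by $\tau$. Hence so is $\Phi-z$. Since $\tau$ does not depend on $z$, we obtain $\Phi=z_0$ and $\Phi_z=1$ at $(z_0,\ol w_0)$. Therefore
$$Z\triangleq\Phi(z,\ol w),\qquad\Sigma\triangleq\Phi_z\,\sigma+\psi$$
is an invertible change of unknowns for $(z,\ol w)$ near $(z_0,\ol w_0)$, with no restriction on $\ol\sigma$ or $\ol\Sigma$. It satisfies
$$\dot Z-a\Sigma=\Phi_z(\dot z-c)+L\Phi-a\Phi_z\sigma-a\psi=\Phi_z\,(\dot z-a\sigma-c),$$
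which proves (i).

(ii) Apply \eqref{lagrange:eq} with $L=d/dt$, $r=k+1$ and $\mu=\tau^{l+1}a$. The function $\phi\triangleq I_{k+1}(a,\mu)$ satisfies $\dot\phi=a\chi$, with
$$\chi\triangleq\tau^{l+1}a^{(k+1)}+(-1)^k\left(\tau^{l+1}a\right)^{(k+1)} .$$
The first term has order at least $l+1$ and the second has order exactly $l$.

Finally, for every $C\in\R$, the map $(Z,\Sigma,w)\mapsto(Z+C\phi,\Sigma+C\chi,w)$ is an equivalence of $\dot Z=a\Sigma$ with itself. It adds $C\chi^{(l)}(\ol w_0)$ to the value of $\Sigma^{(l)}$, which gives the last assertion.
\end{proof}

\begin{prop}\label{saddle:prop}
Consider an equation $\dot z=F(z,s,\ol w)$, in which the free unknowns $s\in\R^N$ appear without their derivatives. Assume that, at a point $P$, the gradient $F_s$ vanishes, one of its components has finite order, and the quadratic form $F_{ss}$ takes both signs. Then the equation is flat at $P$.
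\end{prop}

\begin{proof}
Let $k$ be the least order of the components of $F_s$, and let $\ell\neq0$ be the covector $(F_s)^{(k)}(P)$. The vectors on which $F_{ss}(P)$ is positive form a nonempty open set, so one of them lies outside $\ker\ell$. Together with a vector on which $F_{ss}(P)$ is negative, it spans a plane on which $F_{ss}(P)$ has signature $(1,1)$. After a linear change of $s$, this is the plane of $(s_1,s_2)$. We append the other components of $s$ to $w$, and may thus assume that $N=2$.

By the Morse lemma with parameters \cite[Appendix C.6]{Hormander}, there is a local diffeomorphism $s\mapsto(a,\sigma)$, depending smoothly on $(z,\ol w)$ and vanishing at $P$, such that
$$F=a\sigma+c(z,\ol w).$$
We take $(a,\sigma)$ as unknowns instead of $s$. Since $F_s=a\,\sigma_s+\sigma\,a_s$, one of $a$ and $\sigma$ has finite order, say $a$. Lemma~\ref{gauge:lem}, applied with the free unknowns $(a,w)$ and with $l=0$, transforms the equation into $\dot Z=a\Sigma$, at a point where $\Sigma\neq0$. There $a=\dot Z/\Sigma$, so that $(Z,\Sigma,w)$ is a flat output.
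\end{proof}

\begin{prop}\label{bilin:prop}
Let $\varepsilon\in\R$. The equation $\dot z=(\dot w_1-\varepsilon)\sigma+c(z,\ol w)$ is flat at every point where $1\leq\ord(\dot w_1-\varepsilon)<\infty$.
\end{prop}

\begin{proof}
Lemma~\ref{gauge:lem}, with $l=1$, transforms it into $\dot Z=(\dot w_1-\varepsilon)\Sigma$, at a point where $\dot\Sigma\neq0$. In terms of $Y\triangleq Z-w_1\Sigma$, this equation reads $w_1=-(\dot Y+\varepsilon\Sigma)/\dot\Sigma$. Hence $Y$, $\Sigma$ and the remaining components of $w$ form a flat output.
\end{proof}

\subsection{Reduction of the System to a Scalar Equation with a Saddle}

Recall Pfaff's theorem \cite[Chapter II, Section 3]{BCG}: a $1$-form $\omega$ such that $\omega\wedge(d\omega)^k\neq0$ and $\omega\wedge(d\omega)^{k+1}=0$ near a point is, up to a nonvanishing factor, equal to $dz-\sum_{i=1}^kp_i\,dq_i$, where $(z,p,q)$ is part of a coordinate system. These coordinates are built from flows of vector fields and the implicit function theorem, so they can be chosen to depend smoothly on parameters.

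\begin{lem}\label{pfaff:lem}
Let $x_0\in X_0$, and let $E\subset\Gamma_0(x_0)$ be a subspace of dimension $2k+e$, with $e\in\{0,1\}$, on which $d\omega$ has rank $2k$. Let $\Pi\subset E$ be a maximal isotropic subspace. Let $V=E\oplus\R\eta$ with $\eta\notin\Gamma_0(x_0)$, and let $w$ be a submersion with $w(x_0)=0$ and $\ker dw(x_0)=V$.

Then there are coordinates $(z,p,q,s,w)$ centered at $x_0$, with $p,q\in\R^k$ and $s\in\R^e$, such that $\Pi$ is spanned by the vectors $\partial_{p_i}$ and $\partial_s$ at $x_0$ and, after rescaling,
\begin{equation}\label{pfaff:eq}
\omega=dz-p\cdot dq-\sum_jH_j\,dw_j .
\end{equation}
In any coordinates in which \eqref{pfaff:eq} holds, system \eqref{sys:eq} is equivalent to
\begin{equation}\label{normal:eq}
\dot z=F\triangleq p\cdot\dot q+H(z,p,q,s,w,\dot w),\qquad H\triangleq h+\sum_jH_j\dot w_j ,
\end{equation}
and
\begin{equation}\label{Fbeta:eq}
\beta(\partial_{p_i})=\dot q_i+H_{p_i}=F_{p_i},\quad
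\beta(\partial_s)=H_s=F_s,\quad
\beta(\partial_{q_i}+p_i\partial_z)=H_{q_i}+p_iH_z-\dot p_i .
\end{equation}
\end{lem}

\begin{proof}
On the level sets of $w$ near $x_0$, we have $\omega\wedge(d\omega)^k\neq0$ by assumption, and $\omega\wedge(d\omega)^{k+1}=0$ because their dimension is at most $2k+2$. Pfaff's theorem, with the parameters $w$, gives \eqref{pfaff:eq}. An affine symplectic change of $(p,q)$ modifies $p\cdot dq$ by an exact form, which can be absorbed in $dz$. We may thus center the coordinates. The maximal isotropic subspaces of $E$ contain the kernel of $d\omega|_E$, which is $\R\partial_s$ if $e=1$, and they correspond to the Lagrangian subspaces of the quotient. The symplectic group acts transitively on the latter, so we can reach $\Pi$.

Equation \eqref{normal:eq} is $\omega(\dot x)=h$. On vectors annihilated by $dw$, formula \eqref{beta:eq} reads $\beta=\dot q\cdot dp-\dot p\cdot dq+dh+\sum_j\dot w_j\,dH_j$, whence \eqref{Fbeta:eq}.
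\end{proof}

\begin{lem}\label{clock:lem}
In the situation of lemma~\ref{pfaff:lem}, let $P$ be a point above $x_0$ with $1\leq\nu(P)<\infty$. Assume that $\beta_\nu|_\Pi\neq0$ and that some $w_j$ has finite order. Assume also that either $(k,e)=(2,0)$, or $(k,e)=(1,1)$ and $(H_{ps},H_{ss})\neq(0,0)$ at $P$. Then the system is flat at $P$.
\end{lem}

\begin{proof}
Let $r\geq1$ be the order of $w_j$, and set $\tau\triangleq w_j^{(r-1)}$. Then $\tau(P)=0$ and $\dot\tau(P)\neq0$. Given a constant symmetric $k\times k$ matrix $S$, replace the unknowns $(z,q)$ by $(z',q')$, where
$$q=q'+\tau Sp,\qquad z=z'+\tfrac12\tau\,p^TSp .$$
Since $\dot z-p\cdot\dot q=\dot z'-p\cdot\dot q'-\frac12\dot\tau\,p^TSp$, equation \eqref{normal:eq} becomes
$$\dot z'=F'\triangleq p\cdot\dot q'+\tfrac12\dot\tau\,p^TSp+H\left(z'+\tfrac12\tau\,p^TSp,\;p,\;q'+\tau Sp,\;s,\;w,\;\dot w\right).$$
The two unknowns $(p,s)$ still appear without their derivatives. Using $\dot q=\dot q'+\dot\tau Sp+\tau S\dot p$ and \eqref{Fbeta:eq}, we find
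$$F'_{p_i}=\beta\Big(\partial_{p_i}+\tau\sum_lS_{il}\,(\partial_{q_l}+p_l\partial_z)\Big),\qquad F'_s=\beta(\partial_s).$$
By \eqref{leading:eq}, these two functions vanish at $P$ and one of them has order $\nu$.

As $\tau(P)=0$, the Hessian of $F'$ with respect to $(p,s)$ at $P$ is
$$H_{pp}+\dot\tau S\quad\text{if }e=0,\qquad
\begin{pmatrix}H_{pp}+\dot\tau S&H_{ps}\\H_{ps}&H_{ss}\end{pmatrix}\quad\text{if }e=1 .$$
We can choose $S$ so that its determinant is negative. This is clear if $e=0$ or if $H_{ss}\neq0$, and otherwise the determinant is $-H_{ps}^2<0$. Proposition~\ref{saddle:prop} now applies, with $(q',w)$ in the role of $w$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{main:thm}]
Necessity follows from proposition~\ref{nec:prop}. The case $\nu=0$ is that of \cite{Martin93,KLO19}: if $b_i(P)\neq0$, lemma~\ref{pfaff:lem} with $E=\R f_i(x_0)$ gives $\dot z=H(z,s,w,\dot w)$ with $H_s\neq0$, and $(z,w)$ is a flat output. From now on, $1\leq\nu<\infty$. In particular, $b(x_0,u_0)=0$.

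\smallskip
\emph{The driftless case.} If $f_0=0$ and $B$ has constant rank $2k>0$, Pfaff's theorem puts the system in the form $\dot z=\sum_{i=1}^kp_i\dot q_i$, the other coordinates being free. Then $\beta=\dot q\cdot dp-\dot p\cdot dq$, so one of the $\dot p_i$, $\dot q_i$ has order $\nu$. After a linear symplectic change it is $\dot q_1$, and proposition~\ref{bilin:prop} applies with $w_1=q_1$, $\sigma=p_1$ and $\varepsilon=0$.

\smallskip
We now assume that $x_0$ is tame, and begin with two observations.

First, in a chart of $X$, the vectors $x^{(r)}(P)$, $r\geq1$, are not all zero. Otherwise all the time derivatives of $b$, which is a smooth function of $(x,\dot x)$, would vanish at $P$. Let $\xi\in\TT_{x_0}X$ be the first nonzero one. By the chain rule, a function $w_j(x)$ with $dw_j(\xi)\neq0$ has finite order. Thus, in lemma~\ref{pfaff:lem}, some $w_j$ has finite order as soon as $\xi\notin V$.

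Second, if $\dim E\leq n-2$, the space $V$ can be chosen to avoid any given vector $v\notin E$. It suffices to take $\eta$ outside the two proper subspaces $\Gamma_0(x_0)$ and $E+\R v$.

By (a), the even number $\rk B(x_0)$ is positive. The following four cases are therefore exhaustive.

\smallskip
\emph{Case 1: $n\geq6$ and $\rk B(x_0)\geq4$.} Choose a $4$-dimensional subspace $E\subset\Gamma_0(x_0)$ such that $d\omega|_E$ is nondegenerate, $\beta_\nu|_E\neq0$ and $\xi\notin E$. This is possible because $\dim\Gamma_0(x_0)\geq5$, so that each condition holds outside a proper algebraic subset of the Grassmannian. Choose a Lagrangian plane $\Pi\subset E$ with $\beta_\nu|_\Pi\neq0$, and $V$ with $\xi\notin V$. Lemma~\ref{clock:lem} applies with $(k,e)=(2,0)$.

\smallskip
\emph{Case 2: $n\geq5$ and $\rk B(x_0)=2$.} Identify $\kappa\in\R^m$ with $\sum_i\kappa_if_i(x_0)$, so that $\ker B(x_0)$ is the kernel of $d\omega$ on $\Gamma_0(x_0)$. Its dimension is $n-3\geq2$. By (b), there is $\kappa\in\ker B(x_0)$ with $\kappa^TA(x_0,u_0)\neq0$. This condition is open, so we may also require $\xi\notin\R\kappa$. Let $\alpha\neq0$ be the linear form on $\Gamma_0(x_0)$ given by $\alpha(f_j)=(\kappa^TA)_j$.

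Among the $3$-dimensional subspaces $E\subset\Gamma_0(x_0)$ containing $\kappa$, choose one in general position. Then $d\omega$, $\alpha$ and $\beta_\nu$ are nonzero on $E$, and $\xi\notin E$. The kernel of $d\omega|_E$ is $\R\kappa$, and the maximal isotropic subspaces of $E$ are the planes containing $\kappa$. Each of $\alpha$ and $\beta_\nu$ vanishes identically on at most one of these planes. We choose a plane $\Pi$ on which both are nonzero, and $V$ with $\xi\notin V$. We then apply lemma~\ref{pfaff:lem}, scaling $s$ so that $\partial_s=\kappa$ at $x_0$.

By \eqref{Fbeta:eq}, $H_s=\sum_ic_i(x)b_i(x,u)$ with $c(x_0)=\kappa$. As $b(x_0,u_0)=0$, the differential of this function at $(x_0,u_0)$ is $\sum_i\kappa_i\,db_i$. It has no component along $du$, because $\kappa^TB(x_0)=0$. Its derivatives in $x$ at fixed $u$ thus agree with those at fixed $(\dot p,\dot q,\dot s,\dot w)$. Hence, at $P$,
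\begin{equation}\label{mixed:eq}
(H_{ps},H_{ss})=\left(\alpha(\partial_p),\alpha(\partial_s)\right)\neq(0,0),
\end{equation}
and lemma~\ref{clock:lem} applies with $(k,e)=(1,1)$.

\smallskip
\emph{Case 3: $n=4$.} Here $\rk B(x_0)=2$ and $\ker B(x_0)=\R\kappa$. We proceed as in case 2 with $E=\Gamma_0(x_0)$, omitting the conditions on $\xi$. We obtain coordinates $(z,p,q,s)$ with $\beta_\nu|_\Pi\neq0$ and \eqref{mixed:eq}. There is no variable $w$, so we must adjust $H_{pp}$ without a clock.

At $P$, equations \eqref{normal:eq} and \eqref{Fbeta:eq} give $(\dot z,\dot p,\dot q)=(H,H_q,-H_p)$. This vector is nonzero. Otherwise $g(x_0,u_0)=\dot s\,\kappa$, and the input $u_0-\dot s\,\kappa$ would annihilate both $g$ and $b$ at $x_0$, contrary to (c). If $H=H_q=0$ at $x_0$, we replace $(z,p)$ by $(z+q^2/2,\,p+q)$. This preserves $\omega$, $\partial_p$ and $\partial_s$, and makes $H_q(x_0)\neq0$. Two situations remain. Let $S\in\R$.
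\begin{itemize}
\item If $H_q(x_0)\neq0$, set $q=q'+Sp^2/2$ and $z=z'+Sp^3/3$. Then $\omega=dz'-p\,dq'$, and $H_{pp}(x_0)$ becomes $H_{pp}+SH_q$.
\item If $H(x_0)\neq0$, let $\rho\triangleq1+Sp^2/2$ and define $(z',q')$ by
$$z-pq=\rho\,(z'-pq'),\qquad q=\rho\,q'-Sp\,(z'-pq').$$
Then $\omega=\rho\,(dz'-p\,dq')$, so $H$ is replaced by $H/\rho$. The surface $z'=q'=0$ is the surface $z=q=0$, and $H_{pp}(x_0)$ becomes $H_{pp}-SH$.
\end{itemize}
Both changes are tangent to the identity at $x_0$ and leave $H_{ps}(x_0)$ and $H_{ss}(x_0)$ unchanged. By \eqref{mixed:eq}, for a suitable $S$ the Hessian of the new function $F$ in $(p,s)$ has negative determinant. By \eqref{Fbeta:eq} in the new coordinates and \eqref{leading:eq}, $F_p$ and $F_s$ vanish at $P$ and one of them has order $\nu$. Proposition~\ref{saddle:prop} applies.

\smallskip
\emph{Case 4: $n\in\{3,5\}$ and $B(x_0)$ is invertible.} Near $x_0$, the equation $b(x,u)=0$ has a unique solution $u^\star(x)$, which is smooth, and $u^\star(x_0)=u_0$. By (c), the vector field $\Xi(x)\triangleq g(x,u^\star(x))$ is nonzero at $x_0$.

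The form $d\omega$ is symplectic on $\Gamma_0(x_0)$. Choose $\zeta\in\Gamma_0(x_0)$ with $\beta_\nu(\zeta)\neq0$ and, if $\Xi(x_0)\in\Gamma_0(x_0)$, with $d\omega(\zeta,\Xi(x_0))\neq0$. Let $E\subset\Gamma_0(x_0)$ be the symplectic orthogonal of $\zeta$. Then $\dim E=n-2$, the kernel of $d\omega|_E$ is $\R\zeta$, and $\Xi(x_0)\notin E$. Choose the hyperplane $V$ so that $\Xi(x_0)\notin V$. Let $w$ be the solution of $L_\Xi w=1$ that vanishes on a hypersurface tangent to $V$ at $x_0$.

Lemma~\ref{pfaff:lem} gives $\omega=dz-p\cdot dq-H_1\,dw$, with $\partial_s\in\R\zeta$ at $x_0$; the variables $p,q$ are absent if $n=3$. Since $d\omega(\partial_s,\cdot)=-(\partial_sH_1)\,dw$ is nonzero, we can take $\sigma\triangleq H_1$ as a coordinate instead of $s$. Then $\beta(\partial_\sigma)=h_\sigma+\dot w$. This function vanishes for $u=u^\star(x)$, and for this input $\dot w=1$. Hence $h_\sigma=-1$ identically, and the system reads
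$$\dot z=(\dot w-1)\,\sigma+p\cdot\dot q+h_0(z,p,q,w).$$
By \eqref{leading:eq}, $\dot w-1=\beta(\partial_\sigma)$ has order $\nu$. Proposition~\ref{bilin:prop} completes the proof.
\end{proof}

\subsection{Consequences for Atlases}

\begin{cor}\label{atlas:cor}
Let $x_0$ satisfy the assumptions of theorem~\ref{main:thm}.
\begin{itemize}
\item[(i)] If $B(x_0)$ is invertible, exactly one input jet above $x_0$ is an intrinsic singularity.
\item[(ii)] If there is an intrinsic singularity above $x_0$, no finite atlas covers $\X\setminus\Sing$.
\end{itemize}
\end{cor}

\begin{proof}
For each $k\geq0$, $b^{(k)}-B(x)u^{(k)}$ depends only on $x$ and on the $u^{(j)}$ with $j<k$. If $B(x_0)$ is invertible, the equations $b^{(k)}=0$ thus determine $u,\dot u,\ldots$ one after the other, which proves (i).

In (ii), we have $B(x_0)\neq0$. Take a jet above $x_0$ with $\nu=\infty$, and add to its component $u^{(k)}$ a vector outside $\ker B(x_0)$. The new jet has $\nu=k$, so it lies in $\X\setminus\Sing$. Thus $\nu$ is unbounded on $\X\setminus\Sing$, whereas proposition~\ref{nec:prop} bounds it on each chart.
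\end{proof}

\begin{rem}
Suppose that the fields are analytic, and consider an analytic trajectory, defined on an interval, that stays among the tame states. If $b\neq0$ at one instant, then $\nu<\infty$ at every instant. The whole trajectory then avoids $\Sing$, whatever its contacts with $\{b=0\}$.
\end{rem}

\subsection{Tameness for a Residual Set of Systems}

\begin{thm}\label{residual:thm}
There is a residual set of tuples $(f_0,\ldots,f_m)$, in the Whitney $C^\infty$ topology, for which the set of non tame states of $X_0$ is empty if $n\geq6$, and discrete if $3\leq n\leq5$. In particular, for these systems and $n\geq6$,
$$\Sing\cap\left(X_0\times\R^m_\infty\right)=\{\nu=\infty\}.$$
\end{thm}

\begin{proof}
Work in a chart, with the $2$-jets of tuples for which $f_1,\ldots,f_m$ are independent. The non tame jets at a point form a semialgebraic set $\mathcal N$, the same for every point of the chart. We bound its codimension.

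For fixed values of the fields, the $\binom n2$ numbers $\omega([f_i,f_j])$, $0\leq i<j\leq m$, are independent linear functions of their first derivatives. Indeed, we can adjust them through the derivative of $f_i$ along $f_j$, first for $i\geq1$ and then for $i=0$. Likewise, for fixed $u_0$, the equation $b=0$ imposes $m$ independent conditions on the first derivatives of $f_0$.

If (a) fails, all the $\omega([f_i,f_j])$ vanish. The codimension is $\binom n2$, which equals $n$ for $n=3$ and exceeds $n$ for $n\geq4$.

For (c), which concerns only $n\leq5$, the pairs formed by a jet and an input $u_0$ with $g=0$ and $b=0$ have codimension $n+m$. Forgetting $u_0$ lowers the codimension by at most $m$, which leaves at least $n$.

Suppose now that $n\geq4$, that (a) holds and that (b) fails. Then $\rk B=2$, and $\kappa^TA=0$ for all $\kappa\in\ker B$. Fix $u_0$ and the $1$-jets. Varying the second derivatives of $f_0$ adds an arbitrary symmetric matrix to $A$. The symmetric matrices form a space of dimension $\binom n2$, and those that annihilate $\ker B$ form a subspace of dimension $3$. The pairs in question thus have codimension at least $m+\binom n2-3$, and their projection has codimension at least $\binom n2-3$. This exceeds $n$ for $n\geq5$.

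For $n=4$ this bound is $3$, and we gain one more unit as follows. The vector $\kappa(x)\triangleq(B_{23},B_{31},B_{12})$ spans $\ker B(x)$, so $\gamma\triangleq\kappa^Tb$ does not depend on $u$. At every zero of $b$ we have $(\kappa^TA)_j=L_{f_j}\gamma$. Hence, if (b) fails at $u_0$, it fails on the whole line $u_0+\R\kappa$. The fibers of the projection have positive dimension, and its image has codimension at least $4$.

Thus $\mathcal N$ has codimension at least $n$, and greater than $n$ if $n\geq6$. Being semialgebraic, it is the union of a submanifold of codimension $n$, empty if $n\geq6$, and of finitely many submanifolds of larger codimension. By Thom's transversality theorem \cite[Chapter II, Section 4]{GG}, the tuples whose $2$-jet extension is transverse to all of these, over a countable family of charts covering $X$, form a residual set. Such an extension avoids the submanifolds of codimension greater than $n$, and meets the one of codimension $n$ on a discrete set. The last assertion follows from theorem~\ref{main:thm}.
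\end{proof}

\subsection{More Apparent Singularities, at States with Dependent Control Fields}

Let now $\dim\Gamma_0(x_0)=n-d$ with $d\geq2$. After a constant linear change of the inputs, $f_1,\ldots,f_{n-d}$ are independent at $x_0$ and $f_{n-d+1},\ldots,f_m$ vanish at $x_0$. At such states, \cite[Theorem 5]{KLO19} gives flat outputs on a dense open set of jets, assuming that a whole sequence of distributions is involutive and of constant rank. The next result assumes that one distribution is involutive, and it treats individual jets at which a rank drops.

\begin{thm}\label{drop:thm}
Assume that $\spn\{f_1,\ldots,f_e\}$ is involutive near $x_0$, for some $1\leq e\leq n-d$, and let
$$M(x,u)\triangleq\left(f_1,\ldots,f_m,[f_1,g],\ldots,[f_e,g]\right).$$
Assume that, at $(x_0,u_0)$,
$$\rk M=n-1,\qquad[f_1,g]\in\Gamma_0(x_0),\qquad[f_1,f_m]\notin\im M .$$
Then system \eqref{sys:eq} is flat at every point $P$ above $(x_0,u_0)$ at which some $n\times n$ minor of $M$ has finite order.
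\end{thm}

\begin{proof}
By Frobenius' theorem, there are coordinates $(z,s,w)\in\R^d\times\R^e\times\R^{n-d-e}$ with the following properties: $f_1,\ldots,f_e$ span the same distribution as the $\partial_{s_i}$; $f_1=\partial_{s_1}$ at $x_0$; and $\spn\{f_1,\ldots,f_{n-d}\}$ is the kernel of an $\R^d$-valued form $\varpi=dz-N(x)\,dw$. Eliminating $u_1,\ldots,u_{n-d}$, we obtain the equivalent system
$$\dot z=F\triangleq\varpi(f_0)+\sum_{j>n-d}u_j\,\varpi(f_j)+N\dot w .$$
The unknowns $v\triangleq(s,u_{n-d+1},\ldots,u_m)$ appear without their derivatives, and
$$F_{s_i}=\varpi([\partial_{s_i},g]),\qquad F_{u_j}=\varpi(f_j).$$
Hence $\rk M=n-d+\rk F_v$, both for the values at $P$ and for the matrices of Taylor series. So $F_v(P)$ has rank $d-1$, and some $d\times d$ minor of $F_v$ has finite order. Since $f_m(x_0)=0$, the other assumptions give, at $P$,
\begin{equation}\label{drop:eq}
F_{s_1}=F_{u_m}=F_{u_mu_m}=0,\qquad F_{s_1u_m}=\varpi([f_1,f_m])\notin\im F_v .
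\end{equation}

Make a linear change $z=(z',z_d)$, $F=(F',F_d)$, such that $\im F_v(P)$ is the space of the $z'$. Make also a linear change $v=(v',v'')$, such that $\ker F_v(P)$ is the space of the $v''$. Then $F'_{v'}(P)$ is invertible, and we solve $\dot z'=F'$ in the form $v'=\psi(z,\dot z',v'',w,\dot w)$, with $\psi_{v''}(P)=0$. There remains a scalar equation $\dot z_d=\tilde F$, with free unknowns $(v'',z',w)$, in which $v''$ appears without its derivatives.

The gradient $\tilde F_{v''}$ is the Schur complement of $F'_{v'}$ in $F_v$. It therefore vanishes at $P$ and has a component of finite order. Since $\psi_{v''}$ and $(F_d)_{v'}$ vanish at $P$, we have $\tilde F_{v''v''}(P)=(F_d)_{v''v''}(P)$. By \eqref{drop:eq}, the space of the $v''$ contains $\partial_{s_1}$ and $\partial_{u_m}$, and the Hessian has negative determinant on their span. Proposition~\ref{saddle:prop} applies.
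\end{proof}

\section{Examples}\label{ex:sec}

\subsection{Example 1}\label{car:ex}

The kinematic car obeys $\dot x\sin\theta-\dot y\cos\theta=0$. After a rotation we may assume $\cos\theta\neq0$. With $(q,z,p)=(x,y,\tan\theta)$, the system becomes
$$\dot q=u_1,\qquad\dot p=u_2,\qquad\dot z=p\,u_1 .$$
Here $b=(-u_2,u_1)$. By the driftless case of theorem~\ref{main:thm}, $\Sing=\{\ol u=0\}$: only the jets of rest are intrinsic singularities.

For instance, at a point where $u=0$ and $\dot u_1\neq0$, as when the car reverses, a flat output is
$$y_1=p+u_1\dot u_1,\qquad y_2=z+\tfrac13u_1^3-q\,y_1 .$$
Indeed, $\dot y_2=-q\,\dot y_1$, and $\dot y_1=u_2+\dot u_1^2+u_1\ddot u_1$ is nonzero at this point. Therefore
$$q=-\frac{\dot y_2}{\dot y_1},\qquad p=y_1-\dot q\,\ddot q,\qquad z=y_2+q\,y_1-\tfrac13\dot q^3 .$$

Two earlier statements must thus be restricted. Proposition 3 of \cite{KLO18} (in the numbering of the arXiv version) counts all the points with $\dot x=\dot y=\dot\theta=0$ as intrinsic, which is true only of the jets of rest. Theorem 2 of \cite{KLO19} states that a rank condition computed with the input frozen at $u_0$ is necessary for flatness. That condition fails here at $u_0=0$, where $g=0$, so it cannot be applied to jets with nonconstant input. Neither statement has been used above.

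The car also shows that the bound of proposition~\ref{nec:prop} can be attained. Take the jet of $u=(t^\nu,0)$, with $\nu\geq2$ even. By \eqref{lagrange:eq}, the functions $y_1=p+q^{(\nu)}$ and $y_2=z+\frac12I_{\nu-1}(\dot q,\dot q)-q\,y_1$ again satisfy $\dot y_2=-q\,\dot y_1$, with $\dot y_1\neq0$. They form a flat output, from which the state is recovered with $\nu+1$ derivatives.

\subsection{Example 2}

Consider the second example of \cite{KLO19}:
$$\dot x_1=u_1,\qquad\dot x_2=x_3u_1,\qquad\dot x_3=x_4u_1+x_1u_3,\qquad\dot x_4=u_2 .$$
Its control fields are dependent on $\{x_1=0\}$, and it is shown there to be flat where $u_1\neq0$. We prove that, on the whole of $\X$,
$$\Sing=\{\ord\dot x_1=\ord\dot x_3=\infty\}.$$

The form $\omega=dx_2-x_3\,dx_1$ annihilates the control fields, and $\beta=\dot x_1\,dx_3-\dot x_3\,dx_1$. By remark~\ref{nec:rem}, the right-hand side is contained in $\Sing$. Where $x_1\neq0$, the converse is the driftless case of theorem~\ref{main:thm}. Where $x_1=0$ and $\dot x_1$ has infinite order, so has $\dot x_3$. Where $u_1\neq0$, $(x_1,x_2,u_3)$ is a flat output. It remains to prove flatness when $x_1=0$ and $1\leq\ord\dot x_1<\infty$.

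In the unknowns $x_1$, $x_4$ and
$$W=x_3-x_1x_4,\quad Z=x_2-x_1x_3+\tfrac12x_1^2x_4,\quad\alpha=u_3-u_2,\quad\delta=\tfrac12u_2-u_3,$$
the system reads
$$\dot W=x_1\alpha,\qquad\dot Z=x_1^2\delta,\qquad\dot x_4=-2(\alpha+\delta).$$
Lemma~\ref{gauge:lem}(ii) provides functions $\phi,\chi$ of $\ol x_1$ with $\dot\phi=\dot x_1\chi$ and $\ord\chi=1$. For $C\in\R$, the map
$$(\alpha,x_4,W)\mapsto\left(\alpha+C\dot\chi,\;x_4-2C\chi,\;W+C(x_1\chi-\phi)\right)$$
is an equivalence of the system with itself. We may thus assume that $\alpha\neq0$ and $\alpha+2\delta\neq0$ at the point considered.

Set $\Sigma=\delta/\alpha^2$. The third equation, $\dot x_4=-2(\alpha+\alpha^2\Sigma)$, can be solved for $\alpha$, and the first one gives $x_1=\dot W/\alpha$. We are left with $\dot Z=\dot W^2\Sigma$, where $\Sigma$, $W$ and $x_4$ are free and $\dot W^2$ has finite positive order. By lemma~\ref{gauge:lem}(i), this equation is equivalent to $\dot z=\dot W^2\sigma+x_4$, which has the flat output $(z,\sigma,W)$.

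\subsection{Example 3}

In the system
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_2+x_4u_3,\qquad\dot x_4=x_2^2+x_1u_3,$$
the field $f_3=x_4\partial_{x_3}+x_1\partial_{x_4}$ vanishes at the origin. We have
$$[f_1,g]=u_3\,\partial_{x_4},\qquad[f_2,g]=\partial_{x_3}+2x_2\,\partial_{x_4},\qquad[f_1,f_3]=\partial_{x_4}.$$
The distribution $\spn\{f_1,f_2,[f_1,g],[f_2,g]\}$ loses rank at $u_3=0$, so the construction of \cite[Theorem 5]{KLO19} gives no chart there. Theorem~\ref{drop:thm} applies at $x=0$, $u_3=0$, with $d=e=2$. Up to sign, the maximal minors of $M$ include $u_3$ and $x_1-2x_2x_4$. The system is therefore flat at every such jet at which one of these two functions has finite order.

\section{Conclusions}\label{concl:sec}

Above a tame state of an affine system with $n\geq3$ states and $n-1$ inputs, the intrinsic singularities are exactly the jets along which all the bracket determinants vanish to infinite order. Every other singularity is apparent, although the number of derivatives needed in a chart grows with the order of vanishing. For a residual set of systems with $n\geq6$, this decides flatness at every jet at which the control vector fields are independent.

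Two questions remain open. We do not know whether tameness can be omitted from theorem~\ref{main:thm}. A simple undecided case is $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=x_1^2+x_2^2$, at $x=0$ and $u\neq0$, where the Hessian in proposition~\ref{saddle:prop} is definite. Also, at states where the control vector fields are dependent, theorem~\ref{drop:thm} is only a sufficient condition, and we have no general exact test.

\begin{thebibliography}{99}

\bibitem{BCG}
R.L. Bryant, S.S. Chern, R.B. Gardner, H.L. Goldschmidt, and P.A. Griffiths, \emph{Exterior differential systems}, Springer, New York, 1991.

\bibitem{CLM89}
B.~Charlet, J.~L\'evine, and R.~Marino, \emph{On dynamic feedback linearization}, Systems \& Control Letters \textbf{13} (1989), 143--151.

\bibitem{FLMR95}
M.~Fliess, J.~L\'evine, Ph. Martin, and P.~Rouchon, \emph{Flatness and defect of non-linear systems: introductory theory and examples}, Int. J. Control \textbf{61} (1995), 1327--1361.

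\bibitem{FLMR99}
M.~Fliess, J.~L\'evine, Ph. Martin, and P.~Rouchon, \emph{A Lie-B\"acklund approach to equivalence and flatness of nonlinear systems}, IEEE Trans. Automat. Control \textbf{44} (1999), 922--937.

\bibitem{GG}
M.~Golubitsky and V.~Guillemin, \emph{Stable mappings and their singularities}, Springer, New York, 1973.

\bibitem{Hormander}
L.~H\"ormander, \emph{The analysis of linear partial differential operators III}, Springer, Berlin, 1985.

\bibitem{KLO18}
Y.J. Kaminski, J.~L\'evine, and F.~Ollivier, \emph{Intrinsic and apparent singularities in differentially flat systems, and application to global motion planning}, Systems \& Control Letters \textbf{113} (2018), 117--124; arXiv:1701.00670.

\bibitem{KLO19}
Y.J. Kaminski, J.~L\'evine, and F.~Ollivier, \emph{On singularities of flat affine systems with $n$ states and $n-1$ controls}, arXiv:1902.08280, 2019.

\bibitem{LNR16}
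S.~Li, F.~Nicolau, and W.~Respondek, \emph{Multi-input control-affine systems static feedback equivalent to a triangular form and their flatness}, arXiv:1411.6282, 2014.

\bibitem{LR12}
S.-J. Li and W.~Respondek, \emph{Flat outputs of two-input driftless control systems}, ESAIM Control Optim. Calc. Var. \textbf{18} (2012), 774--798.

\bibitem{Martin93}
Ph. Martin, \emph{A geometric sufficient condition for flatness of systems with $m$ inputs and $m+1$ states}, Proc. 32nd IEEE Conference on Decision and Control, 1993, pp.~3431--3436.

\bibitem{Oll22}
F.~Ollivier, \emph{Extending flat motion planning to non-flat systems. Experiments on aircraft models using Maple}, arXiv:2202.09921, 2022.

\bibitem{QR07}
A.~Quadrat and D.~Robertz, \emph{Computation of bases of free modules over the Weyl algebras}, J. Symbolic Comput. \textbf{42} (2007), 1113--1141.

\bibitem{Stafford78}
J.T. Stafford, \emph{Module structure of Weyl algebras}, J. London Math. Soc. (2) \textbf{18} (1978), 429--442.

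\end{thebibliography}

\end{document}
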